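# Ridgeless Shallow Networks Learn the Direction of a Single-Index Model at an Exactly Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bietti, Bruna, Sanford and Song learn single-index models with a ReLU network whose neurons share one direction and have frozen random biases. Their guarantees need a lower bound on the ridge penalty and an upper bound on the width. We ask what the minimizer of the same objective learns without these restrictions, when noisy labels can be fitted exactly along almost every direction. Take $n$ samples in dimension $d$, with $\mathrm{polylog}(n)\le d\le n/\mathrm{polylog}(n)$, and any nonconstant Lipschitz link $f_*$. We show that the network overfits catastrophically, with excess risk at least $n/(d\,\mathrm{polylog}\,n)$. Its direction is nevertheless consistent, and we find the error exactly:
$$1-\langle\hat\theta,\theta^*\rangle^2=(1+o_{\mathbb P}(1))\,\frac{\sigma^2}{2\|f_*'\|_\nu^2\,\log(n^2/d)} .$$
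Here $\sigma^2$ is the noise variance and $\nu$ is an explicit Gaussian measure determined by the variance of the biases.

## 1 Introduction

Two properties of neural networks have received much theoretical attention: they discover low-dimensional structure, and they can fit noisy labels exactly. The first is usually studied under regularization or early stopping. The second is usually judged by test error. Less is known about whether a network that is ruined as a predictor by fitting noise still finds the right features.

The architecture of [BBSS22] isolates this question. It computes $f(\langle\theta,x\rangle)$, where $\theta$ is a unit vector and $f$ is a combination of ReLUs with frozen Gaussian biases. The feature is the single vector $\theta$, and the link $f$ can absorb the noise. With enough regularization, [BBSS22] recover the hidden direction $\theta^*$ at a polynomial rate, because wrong directions fit the data badly.

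Now let the width grow and the penalty vanish. The training error is zero along almost every direction, so only the norm of the interpolant distinguishes directions. That norm comes almost entirely from pairs of samples whose projections nearly coincide and whose labels differ because of noise. It is not clear that minimizing it should lead toward $\theta^*$.

Our main result (Theorem 6.1) shows that it does, for every nonconstant Lipschitz link and already with nearly linear sample size. The convergence is very slow. For $n=d^p$ with $p>1$, the squared sine of the angle to $\theta^*$ is asymptotic to a constant divided by $(2p-1)\log d$. Meanwhile the test error diverges.

The logarithm comes from a competition. Tilting $\theta$ away from $\theta^*$ makes the labels of neighboring samples differ more, which raises the norm. It also gives the minimizer more directions to choose from, and hence a better chance of avoiding near-coincidences. Both effects are of relative order $1/\log n$. We therefore compute the minimum of the empirical landscape to relative precision $o(1/\log n)$, using a smoothed first moment for the lower bound and a planted second moment for the upper bound.

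## 2 Related Work

**Single-index models.** In fixed dimension, suitably smoothed least squares estimates the direction at the parametric rate [Ich93, HHI93]. This includes smoothing splines with a penalty that does not vanish too quickly [KP20]. In high dimension, the emphasis has been on the cost of efficient algorithms [BGJ21, DPLB24], on learning the link jointly with the direction [BBSS22, PS25], and on data reuse [KJW+26]. We use the model and objective of [BBSS22]. None of these works treats a link that interpolates noise.

**Interpolation of noisy data.** Overfitting can be benign [BLLT20], tempered or catastrophic [MSA+22]. Kernel interpolation in fixed dimension is inconsistent for Laplace and Sobolev kernels [RZ19, Buc22]. The closest work to ours is [JVS23], which proves catastrophic overfitting in square loss for minimum-norm univariate ReLU networks and attributes it to spikes created by nearby inputs. That mechanism is our starting point. In our setting the learner chooses the univariate inputs through $\theta$, so the large deviations of the spacings matter.

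**Features of interpolating networks.** Minimum-norm shallow networks need not be ridge functions even when the target is one [AHS23], while additional linear layers favor low-dimensional structure [POW23]. Dynamical mean-field theory predicts that wide networks unlearn features as they overfit [MU25]. We know of no earlier consistency result or rate for the direction of a single-index model that interpolates noisy labels.

**Extremal projections.** Atypical projections of Gaussian point clouds are studied in [BKN18, MZ24] through their empirical distributions. Our functional depends on their smallest spacings, and it behaves like a random energy model [Der81]. We use planting, familiar from random constraint satisfaction [AC08], and Gordon's comparison inequality [Gor88, TOH15].

## 3 Preliminaries

We observe $n$ independent samples
$$x_i\sim\mathcal N(0,I_d),\qquad y_i=f_*(\langle\theta^*,x_i\rangle)+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2),$$
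where $\theta^*\in\mathbb S^{d-1}$ and the noise is independent of the inputs. Let $F^*=f_*(\langle\theta^*,\cdot\rangle)$. We write $\gamma$ and $\gamma_\tau$ for the densities of $\mathcal N(0,1)$ and $\mathcal N(0,\tau^2)$, and $\gamma_d$ for the law of $x_i$. For a unit vector $\theta$, put
$$r(\theta)=\sqrt{1-\langle\theta,\theta^*\rangle^2},\qquad u(\theta)=(\langle\theta,x_i\rangle)_{i\le n}.$$

**Assumption 3.1.** The link $f_*$ is Lipschitz and nonconstant, $\sigma>0$ and $\tau>1$. These are fixed while $n\to\infty$ with $(\log n)^{C_0}\le d\le n/(\log n)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

**The network.** Let $\phi$ be the ReLU and $\Phi(u)=N^{-1/2}(\phi(\varepsilon_ku-b_k))_{k\le N}$, with independent uniform signs $\varepsilon_k$ and biases $b_k\sim\gamma_\tau$. The objective of [BBSS22] is
$$\mathcal L_n(c,\theta)=\frac1n\sum_i\big(y_i-c^\top\Phi(\langle\theta,x_i\rangle)\big)^2+\lambda\|c\|^2 .$$
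At infinite width the link ranges over the RKHS $\mathcal H$ of $\kappa(u,v)=\mathbb E[\phi(\varepsilon u-b)\phi(\varepsilon v-b)]$.

**The ridgeless limit.** Let $K_\theta$ be the kernel matrix of $u=u(\theta)$. After minimizing over the link and dividing by $\lambda$, the infinite-width objective is
$$\mathcal E_\lambda(\theta)=y^\top(K_\theta+n\lambda I)^{-1}y=\min_{f\in\mathcal H}\Big\{\|f\|_{\mathcal H}^2+\frac1{n\lambda}\sum_i(y_i-f(u_i))^2\Big\}. \tag{1}$$
As $\lambda\downarrow0$ it increases to
$$\mathcal E(\theta)=\inf\{\|f\|_{\mathcal H}^2:\ f(u_i)=y_i\text{ for all }i\}.$$
Thus $\mathcal E$ is lower semicontinuous and attains its minimum on the sphere.

**Definition 3.2 (Ridgeless estimator).** We call $\hat F=\hat f(\langle\hat\theta,\cdot\rangle)$ a *ridgeless estimator* in either of two cases:

1. $\hat\theta$ minimizes $\mathcal E$, and $\hat f$ is the corresponding minimum-norm interpolant.
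2. $\hat f=\hat c^\top\Phi$, where $(\hat c,\hat\theta)$ is a global minimizer of $\mathcal L_n$ with $0<\lambda\le n^{-11}$ and $N\ge\lambda^{-5}$.

The exponents in the second case are not optimized.

**Conventions.** Throughout,
$$L=\log(n^2/d),\qquad H=dL,\qquad \ell=H/n^2,\qquad A=L^{20}.$$
Constants $c,C>0$ depend only on $(f_*,\sigma,\tau)$. The symbol $A^{O(1)}$ denotes a power of $A$ with an absolute exponent. We take $C_0$ so large that $1/d$ and $n\ell=dL/n$ are smaller than each of the finitely many negative powers of $A$ that the proofs require. Terms $o(\cdot)$ are deterministic and uniform over directions. "With high probability" (w.h.p.) means with probability tending to one.

## 4 Univariate Interpolation and Close Pairs

We first describe the cost of interpolation along a fixed direction. The starting point is a variant of the Sobolev representation in [BBSS22].

**Lemma 4.1 (RKHS norm).** Every $f\in\mathcal H$ satisfies $\|f\|_{\mathcal H}^2\ge\int f''^2/\gamma_\tau$. If $f$ has compact support and $f''\in L^2$, then $f\in\mathcal H$ and equality holds.

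*Proof.* The squared norm is the infimum of $\|c_+\|^2_{\gamma_\tau}+\|c_-\|^2_{\gamma_\tau}$ over representations
$$f(u)=2^{-1/2}\int[c_+(b)\phi(u-b)+c_-(b)\phi(-u-b)]\,\gamma_\tau(b)\,db .$$
Any such representation has $f''(u)=2^{-1/2}(c_+(u)+c_-(-u))\gamma_\tau(u)$, which gives the inequality. For compactly supported $f$, take $c_+(b)=c_-(-b)=f''(b)/(\sqrt2\gamma_\tau(b))$. ∎

Two nearby points force a large slope, and the cost of that slope depends on the surrounding points. To quantify this we use the lengths
$$\eta_1=A\ell,\qquad \eta=A^4\ell,\qquad g_-=A^{-23}/n,\qquad g_+=A^5/n,\qquad w=A^7/n,$$
listed in increasing order. Define $R>0$ by $\gamma(R)=A^{-4}$. The *blocks* are the cells of the grid $(A^{15}/n)\mathbb Z$ that lie in $[-R,R]$. For a block $B$, let $B^\circ$ be its set of points at distance at least $w/2$ from both ends.

**Definition 4.2 (Active pairs).** Given $u\in\mathbb R^n$ and the labels, a pair $i<i'$ is *active* in the block $B$, with *anchor* $i$ and *twin* $i'$, if:

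1. $u_i\in B$ is at distance at least $2w$ from both ends of $B$, $|u_{i'}-u_i|\le\eta$, and $|y_{i'}-y_i|\le L$;
2. the points $u_l\in B$ with $l\ne i'$ are at least $g_-$ apart and meet every subinterval of $B$ of length $g_+$.

An active pair is *close* if $|u_{i'}-u_i|\le\eta_1$. A pair within distance $\eta$ that is not active is *stray*.

A block contains at most one active pair. The *stiffness* of an active pair $j=(i,i')$ is
$$k_j=\min\Big\{\int_I\varphi''^2:\ \varphi'(u_i)=1,\ \ \varphi(u_l)=0\text{ for all }u_l\in I\text{ with }l\ne i'\Big\},\qquad I=[u_i-w,u_i+w].$$
Let $g$ be the distance from the anchor to the nearest other point, excluding the twin. Then
$$1/g\le k_j\le C/g. \tag{2}$$
The lower bound follows from Rolle's theorem and Cauchy–Schwarz. The upper bound follows by testing a rescaled bump.

The *offset* and the *weight* of the pair are
$$a_j=\frac{u_{i'}-u_i}{\ell},\qquad \omega_j=\Big(\frac{\alpha_nk_j}{n\gamma_\tau(u_i)}\Big)^{1/2}|y_{i'}-y_i|,$$
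where $\alpha_n\asymp1$ is a normalization fixed in Section 5. We measure energy by
$$\mathcal T_J(f)=\frac{\alpha_n\ell^2}{n}\int_J\frac{f''^2}{\gamma_\tau}.$$
The next lemma says that an active pair costs about $\omega_j^2/a_j^2$ in these units, and that its weight is stable under small movements of the points.

**Lemma 4.3 (Cost of a pair).** Let $(i,i')$ be active in $B$ for $u$, with stiffness $k$. Suppose that $\tilde u_i\ne\tilde u_{i'}$, and that $|\tilde u_l-u_l|\le\eta$ whenever $u_l\in B$ or $\tilde u_l\in B$. Write $[f]=(f(\tilde u_{i'})-f(\tilde u_i))/(\tilde u_{i'}-\tilde u_i)$.

(a) If $|f(\tilde u_l)|\le Y$ for all $l\ne i'$, then
$$|[f]|\sqrt k\le(1+A^{-1})\|f''\|_{L^2(B^\circ)}+A^{O(1)}n^{3/2}Y .$$

(b) Some $\varphi$ supported in $B^\circ$ vanishes at all $\tilde u_l$ with $l\ne i'$, has $[\varphi]=1$, and satisfies $\|\varphi''\|_{L^2}\le(1+A^{-1})\sqrt k$.

(c) If $u_i\ne u_{i'}$ and the pair is also active for $\tilde u$, its two weights agree up to a factor $1+O(A^{-1})$.

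The proof is in Appendix A.

## 5 Population Landscape in the Ridgeless Limit

The usual population loss plays no role in the ridgeless limit. Its place is taken by the distribution of the weights.

For $r\in[0,1]$ and $m=\sqrt{1-r^2}$, define a finite measure $\mu_r$ as follows. Place an anchor at $u$ according to the measure $\frac12\gamma(u)^2du$, and fill its block with a Poisson process of rate $n\gamma(u)$. Draw two independent labels distributed as $f_*(mu+rZ)+\xi$, with $Z\sim\mathcal N(0,1)$. Discard the outcome unless the conditions of Definition 4.2 on the anchor, the labels and the other points hold. Then $\mu_r$ is the image of this measure under the weight $\omega$. Set
$$\mathsf G_n(r)=\sqrt\pi\int\omega\,\mu_r(d\omega),$$
and choose $\alpha_n$ so that $\mathsf G_n(0)=1$. Thus $\mathsf G_n$ is a weighted mean absolute difference between two labels that have the same projection. For a function $F(a,b,\omega)$, write
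$$\mathsf I_r[F]=H\iiint_{|a|\le A^4}F(a,b,\omega)\,da\,\gamma(b)\,db\,\mu_r(d\omega).$$

**Lemma 5.1 (Exponential moments).** Fix $\theta$ and a unit vector $e\perp\theta,\theta^*$. For each active pair of $u(\theta)$, let $b_j=\langle x_{i'}-x_i,e\rangle/\sqrt2$. Uniformly over $0\le F\le C$,
$$\mathbb E\prod_{j\text{ active}}F(a_j,b_j,\omega_j)\le3\sqrt n\,\exp\big(\mathsf I_{r(\theta)}[F-1]+o(1)\big).$$

Let $\nu$ be the probability measure with density proportional to $\gamma^{5/2}\gamma_\tau^{-1/2}$, that is,
$$\nu=\mathcal N\Big(0,\frac{2\tau^2}{5\tau^2-1}\Big).$$

**Lemma 5.2 (The weight distribution).** We have $\alpha_n\to1/(C_\tau\sigma^2)$, where $C_\tau\in(0,\infty)$ depends only on $\tau$. Uniformly in $r\in[0,1]$:

1. $\mathsf G_n(r)=1+(1+o(1))\mathsf g(r)+O(1/n)$ for a fixed function $\mathsf g$. It satisfies $cr^2\le\mathsf g(r)\le Cr^2$, and $\mathsf g(r)\sim r^2\|f_*'\|_\nu^2/(2\sigma^2)$ as $r\to0$.
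2. Changing $\arcsin r$ by at most $1/n$ changes $\mathsf G_n(r)$ by $O(L/n)$.
3. $\mu_r$ has mass at most $C$, is supported in $[0,A^{O(1)}]$, and satisfies $\int\omega^2d\mu_r\le CL$.
4. For a constant $\beta>0$, the density of $\mu_r$ is everywhere at most $\beta+o(1)$. It tends to $\beta$ when $n\to\infty$, $r\to0$ and $\omega\to0$ jointly.

Both lemmas are proved in Appendix B. By the first item, the limiting landscape $1+\mathsf g$ is minimized exactly at $\pm\theta^*$, whatever the Hermite expansion of $f_*$.

## 6 Empirical Landscape and Recovery Guarantees

**Theorem 6.1 (Recovery under catastrophic overfitting).** Under Assumption 3.1, every ridgeless estimator satisfies the following.

1. (Direction.) In probability,
$$\log(n^2/d)\,\big(1-\langle\hat\theta,\theta^*\rangle^2\big)\longrightarrow\frac{\sigma^2}{2\|f_*'\|_\nu^2}.$$
2. (Risk.) For an absolute constant $C_1<C_0$, w.h.p.
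$$\|\hat F-F^*\|_{\gamma_d}^2\ge\frac{n}{d(\log n)^{C_1}}\longrightarrow\infty .$$

Moreover, $\min_\theta\mathcal E(\theta)=(1+o_{\mathbb P}(1))\,C_\tau\sigma^2n^5/(d\log(n^2/d))$.

The fine-tuning step of [BBSS22] refits the link on fresh data while keeping $\hat\theta$. The theorem determines the best risk that any such step can reach.

**Corollary 6.2 (Refitting the link).** Under Assumption 3.1,
$$\inf_{f}\|f(\langle\hat\theta,\cdot\rangle)-F^*\|_{\gamma_d}^2=(1+o_{\mathbb P}(1))\,\frac{\|f_*'\|_\gamma^2}{\|f_*'\|_\nu^2}\cdot\frac{\sigma^2}{2\log(n^2/d)} .$$

*Proof.* Let $h_k$ be the normalized Hermite polynomials and $r=r(\hat\theta)$. The infimum equals $\sum_k\langle f_*,h_k\rangle_\gamma^2(1-(1-r^2)^k)$. By dominated convergence this is $(1+o(1))r^2\|f_*'\|_\gamma^2$ as $r\to0$. ∎

The following heuristic explains the constant. It is not used in the proofs.

- For fixed $\theta$, the active pairs are nearly Poisson. The energy $\sum_j\omega_j^2/a_j^2$ is then nearly $\frac12$-stable, and it is below $S$ with probability about $\exp(-H^2\mathsf G_n(r)^2/S)$.
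- Moving $\theta$ by about $\ell$ refreshes the offsets. The directions with $r(\theta)=r$ therefore provide about $(r/\ell)^d$ independent trials.
- Their least energy is about $H^2\mathsf G_n(r)^2/(d\log(r/\ell))$. Up to a constant, its logarithm is approximately $r^2\|f_*'\|_\nu^2/\sigma^2-(\log r)/L$.

The last expression is minimized at
$$r_*=\Big(\frac{\sigma^2}{2\|f_*'\|_\nu^2L}\Big)^{1/2}.$$

### 6.1 The minimum of the landscape

Miscounting the trials by a factor $2^d$ would lose the constant in Theorem 6.1, so we need the exact radius $\varrho$ occupied by one trial. Define
$$\delta^{-2}=\tfrac32\sqrt\pi\,\beta L\log L,\qquad \varrho=\ell\delta/\sqrt2,\qquad \bar r=\max(r,1/L),$$
$$\Psi(r)=2H\mathsf G_n(r)-d\log(\bar r/\varrho)-d/2 .$$
Let $\mathcal B(\theta)$ be the set of blocks that contain an active pair for some $u$ with $\|u-u(\theta)\|_\infty\le\eta$.

**Proposition 6.3 (Lower bound).** W.h.p., every $\theta$ and every $f\in\mathcal H$ with $\max_i|f(\langle\theta,x_i\rangle)-y_i|\le n^{-5/2}$ satisfy
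$$\sum_{B\in\mathcal B(\theta)}\mathcal T_{B^\circ}(f)\ge\Psi(r(\theta))-o(d).$$

**Proposition 6.4 (Upper bound).** For every fixed $\epsilon\in(0,1/10)$, w.h.p.
$$\frac{\alpha_n\ell^2}{n}\min_\theta\mathcal E(\theta)\le\Psi(r_*)+4\epsilon d .$$

These are proved in Appendices C and D.

### 6.2 Proof of Theorem 6.1

**The function $\Psi$.** By Lemma 5.2, up to an additive term that does not depend on $r$,
$$\Psi(r)/d=(2+o(1))L\,\mathsf g(r)-\tfrac12\log(L\bar r^2)+o(1).$$
The right side tends to infinity if $Lr^2\to0$ or $Lr^2\to\infty$. If $Lr^2\to x\in(0,\infty)$, it tends to $x\|f_*'\|_\nu^2/\sigma^2-\frac12\log x$, whose unique minimizer is $Lr_*^2$. Hence $\inf\Psi=\Psi(r_*)+o(d)$, and
$$\Psi(r)\le\Psi(r_*)+o(d)\quad\text{implies}\quad r/r_*\to1. \tag{3}$$
Since $\log(r_*/\varrho)=L+O(\log L)$, we also have $\Psi(r_*)=(1+o(1))H$. The two propositions and Lemma 4.1 now give the asymptotics of $\min\mathcal E$.

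**Reduction to infinite width.** In the first case of Definition 3.2, put $f=\hat f$. In the second, let $f$ attain (1) at $\hat\theta$. We compare $f$ with $\hat f$.

Let $\Delta(u,v)=\Phi(u)^\top\Phi(v)-\kappa(u,v)$. Write $\Delta(u,v)$ as $\Delta(0,0)$ plus integrals of $\partial_1\Delta(\cdot,0)$, $\partial_2\Delta(0,\cdot)$ and $\partial_1\partial_2\Delta$. Each of these four quantities is centered with variance at most $C/N$. Therefore
$$\mathbb E\sup_{|u|,|v|\le2\sqrt d}|\Delta(u,v)|\le Cd/\sqrt N .$$
W.h.p. this supremum is at most $n\lambda^{5/2}$, all $\|x_i\|\le2\sqrt d$, and $\|y\|\le n$. The finite-width and infinite-width kernel matrices then differ by at most $\lambda$ in operator norm, for every $\theta$. It follows that
$$\mathcal E_\lambda(\hat\theta)\le(1+3/n)\min\mathcal E\le n^5 .$$
By (1), the residuals of $f$ are at most $(n^6\lambda)^{1/2}\le n^{-5/2}$. The two vectors of kernel coefficients have norm at most $1/\lambda$, and by the resolvent identity they differ by at most $\lambda^{-2}\sup|\Delta|$. Hence $|\hat f-f|\le Cn^{5/2}\lambda^{1/2}\le1$ on $[-R,R]$.

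**Direction.** In both cases Proposition 6.3 applies to $(\hat\theta,f)$, and $\|f\|^2_{\mathcal H}\le(1+3/n)\min\mathcal E$. With Proposition 6.4, this gives $\Psi(r(\hat\theta))\le\Psi(r_*)+o_{\mathbb P}(d)$. Now apply (3).

**Risk.** We have $\partial_u^2\kappa(u,v)=\frac12\gamma_\tau(u)|u-v|$. By the representer theorem, $M=f''/\gamma_\tau$ is therefore continuous, and affine between consecutive projections. Let $J$ be such a gap inside a block, and let $\chi_J\ge0$ be a fixed bump rescaled to $J$. Since $M$ is affine on $J$,
$$c\int_J\gamma_\tau M^2\le\int f''M\chi_J=\int f\,(M\chi_J)''\le C|J|^{-2}\|f\|_{L^2(J)}\|M\|_{L^2(J)} .$$
As $\gamma_\tau$ is nearly constant on a block, this gives $\int_Jf''^2\le C|J|^{-4}\int_Jf^2$.

For $B\in\mathcal B(\hat\theta)$, the gaps that meet $B^\circ$ lie in $B$. They all have length at least $g_-/2$, except for one of length at most $3\eta$. By continuity of $M$, the integral of $f''^2$ over that gap is at most $C$ times its integral over the two adjacent gaps. Thus $\int_{B^\circ}f''^2\le Cg_-^{-4}\int_Bf^2$. Summing over $B$ and using Proposition 6.3,
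$$\int_{-R}^Rf^2\gamma\ \ge\ \frac{1}{A^{O(1)}n^{4}}\cdot\frac{nH}{\ell^2}=\frac{n}{A^{O(1)}H}.$$
Since $|\hat f-f|\le1$ on $[-R,R]$ and $\|f_*\|_\gamma\le C$, the risk bound follows. ∎

## 7 Conclusion

In the network of [BBSS22], removing the regularization destroys prediction but preserves consistency of the learned direction. The error of the direction has an exact logarithmic rate, set by a balance between label differences and the number of available projections. Several questions remain.

**Computation.** Our results concern global minimizers, and we make no claim that gradient flow finds them. The function $\mathcal E$ is infinite wherever two projections coincide, so its landscape is very fragmented.

**Intermediate penalties.** The rate is polynomial in the regime of [BBSS22] and logarithmic for $\lambda\le n^{-11}$. We have not located the transition.

**Other dimensions and architectures.** We do not treat fixed $d$ or $n\asymp d$, and we prove only a lower bound on the risk. It is also open whether a similar effect occurs when the neurons have separate directions.

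## A Proof of Lemma 4.3

By (2), $k$ is within a factor $A^{O(1)}$ of $n$. The block contains $A^{O(1)}$ points. Consider disjoint bumps of half-width $g_-/4$, each constant within $10\eta$ of its center. Using them, we can change the values of a function at the points other than the twin by amounts at most $Y'$. This changes the second derivative by at most $A^{O(1)}n^{3/2}Y'$ in $L^2$, and leaves the slope near the anchor unchanged.

**(a)** Let $E=\|f''\|_{L^2(B^\circ)}$. The derivative $f'$ equals $[f]$ somewhere within $2\eta$ of $u_i$. Hence
$$|f'(u_i)-[f]|\le\sqrt{2\eta}\,E,\qquad\sup_{B^\circ}|f'|\le|[f]|+|B|^{1/2}E .$$
So $|f(u_l)|\le Y+\eta(|[f]|+|B|^{1/2}E)$ for $u_l\in I$ with $l\ne i'$. Remove these values with bumps. The definition of $k$ then gives
$$|f'(u_i)|\sqrt k\le E+A^{O(1)}\big(n^{3/2}Y+n\eta\,|[f]|\sqrt k+n\eta E\big).$$
Since $A^{O(1)}\sqrt{n\eta}\le A^{-2}$, rearranging proves (a).

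**(b)** Let $\varphi_0$ attain the stiffness. On each side of the anchor, the outer half of $I$ contains $cA^2$ disjoint intervals of length $3g_+$. One of them, $J$, has $\int_J\varphi_0''^2\le CA^{-2}k$. Since $\varphi_0$ has two zeros in $J$,
$$\|\varphi_0'\|_{L^2(J)}\le Cg_+\|\varphi_0''\|_{L^2(J)},\qquad\|\varphi_0\|_{L^2(J)}\le Cg_+^2\|\varphi_0''\|_{L^2(J)} .$$
Multiply $\varphi_0$ by a smooth cutoff that falls from one to zero across these two intervals. The result $\varphi_1$ is supported in $I$, keeps the zeros and the slope at the anchor, and has $\int\varphi_1''^2\le(1+CA^{-2})k$.

Now $\sup|\varphi_1'|\le A^{O(1)}$, so $|\varphi_1(\tilde u_l)|\le A^{O(1)}\eta$ for $l\ne i'$. Also $[\varphi_1]=1+O(\sqrt{\eta k})$. Remove the values at the points $\tilde u_l$ with bumps, and divide by $[\varphi_1]$.

**(c)** Apply (a), with base configuration $\tilde u$ and $Y=0$, to the function from (b). This bounds the stiffness for $\tilde u$ by $(1+A^{-1})^4k$. The reverse bound is symmetric. Finally, $\gamma_\tau$ varies by a factor $1+O(R|B|)$ on $B$. ∎

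## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

Replace the sample by a Poisson sample of mean size $n$, ordered by independent uniform time stamps. It has exactly $n$ points with probability at least $1/(3\sqrt n)$, so it suffices to bound the Poisson expectation.

Different blocks are now independent, and each has at most one active pair. The expectation therefore equals
$$\prod_B\Big(1+\mathbb E\sum_{j\text{ active in }B}(F_j-1)\Big)\le\exp\Big(\mathbb E\sum_j(F_j-1)\Big),$$
where $F_j=F(a_j,b_j,\omega_j)$. By the Mecke formula, the last expectation is an integral against $\frac12n^2\ell\,\gamma(u)\gamma(u+\ell a)\,du\,da$. The other points form an independent Poisson process of intensity $n\gamma$, and $b_j$ is an independent standard Gaussian.

We make three replacements to obtain $\mathsf I_r[F-1]$:

- Replacing $\gamma(u+\ell a)$ by $\gamma(u)$ costs $O(\eta)$.
- Drawing the twin's label at $u$ in place of $u+\ell a$ costs $O(\eta)$ in total variation, since $f_*$ is Lipschitz and the noise is Gaussian.
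- Making the intensity constant on the block costs $O(n|B|^2)$ in total variation.

The total error is $O(n^2\eta(\eta+n|B|^2))=o(1)$. If $\langle\theta,\theta^*\rangle<0$, reflect $u$; the blocks are symmetric about zero. ∎

### B.2 Proof of Lemma 5.2

By scaling, the stiffness in the definition of $\mu_r$ has the law of $n\gamma(u)\mathsf k_T$, with $T=n\gamma(u)w\ge A^3$. Here $\mathsf k_T$ is the stiffness of an anchor at $0$, in the window $[-T,T]$, for a unit-rate Poisson process.

As $T\to\infty$, $\mathsf k_T$ increases to a limit $\mathsf k$. By (2), on retained outcomes both lie in $[1/g,C/g]$, where the distance $g$ to the nearest Poisson point is exponential. The indicator that the anchor and the other points satisfy Definition 4.2 tends to one in measure. Dominated convergence therefore shows that
$$\gamma(u)^2\gamma_\tau(u)^{-1/2}\,\mathbb E\big[\sqrt{k/n};\ \text{positions retained}\big]\longrightarrow\gamma(u)^{5/2}\gamma_\tau(u)^{-1/2}\,\mathbb E\sqrt{\mathsf k}\quad\text{in }L^1(du).$$
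Let $\nu_n$ be the probability measure with density proportional to the left side. It does not depend on $r$, and it tends to $\nu$ in total variation. As $\mathbb E|\xi-\xi'|=2\sigma/\sqrt\pi$, the limit of $\alpha_n$ follows, with
$$C_\tau=\Big(\mathbb E\sqrt{\mathsf k}\int\gamma^{5/2}\gamma_\tau^{-1/2}\Big)^2 .$$

**Items 1 and 2.** The label difference is $V+\xi-\xi'$, where $V=f_*(mu+rZ)-f_*(mu+rZ')$. It is sub-Gaussian uniformly in $u$, so its truncation at $L$ has effect $O(1/n)$. Put $\Upsilon(v)=\mathbb E|v+\xi-\xi'|/\mathbb E|\xi-\xi'|$. Then
$$\mathsf G_n(r)=\int\mathbb E\Upsilon(V)\,d\nu_n+O(1/n).$$
Item 2 follows because $\Upsilon$ and $f_*$ are Lipschitz and $\nu_n$ is supported in $[-R,R]$.

For $v\ne0$ we have $0<\Upsilon(v)-1\le v^2/(4\sigma^2)$, with asymptotic equality as $v\to0$. Also $|V|\le Cr|Z-Z'|$. Define $\mathsf g(r)=\int(\mathbb E\Upsilon(V)-1)\,d\nu$, which is continuous and positive on $(0,1]$. At each point of differentiability of $f_*$, $V/r\to f_*'(u)(Z-Z')$. Hence $\mathsf g(r)/r^2\to\|f_*'\|_\nu^2/(2\sigma^2)>0$. Replacing $\nu_n$ by $\nu$ costs $o(1)r^2$, which proves item 1.

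**Item 3.** The bounds on the mass and the support are immediate. By (2), $\mathbb E[k/n;\text{ positions retained}]\le C\log(g_+/g_-)\le CL$. Since $\gamma^2/\gamma_\tau$ is integrable, the second moment bound follows.

**Item 4.** The density of $|V+\xi-\xi'|$ is at most $1/(\sigma\sqrt\pi)$. It tends to this value when $r$ and its argument tend to zero. Condition on the positions and use $\mathsf k_T^{-1/2}\le\sqrt g$ for domination. Both assertions follow, with
$$\beta=\frac{\sqrt{C_\tau}}{2\sqrt\pi}\,\mathbb E[\mathsf k^{-1/2}]\int\gamma^{3/2}\gamma_\tau^{1/2}.\qquad∎$$

## C Proof of Proposition 6.3

We show that one direction of low energy forces a whole neighborhood to have low softened energy. A first moment bound then limits the volume of such directions. The softening comes from the following inequality.

**Lemma C.1.** If $a\ne0$ and $Y$ is a centered Gaussian of variance at most $\delta^2$, then
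$$\mathbb E\frac1{(a+Y)^2+3\delta^2}\le\frac1{a^2}.$$

*Proof.* By monotonicity in $\delta$, we may assume that the variance equals $\delta^2$. The expectation is
$$\int_0^\infty e^{-3s\delta^2}(1+2s\delta^2)^{-1/2}e^{-sa^2/(1+2s\delta^2)}\,ds .$$
Use $e^{-3s\delta^2}\le(1+2s\delta^2)^{-3/2}$ and substitute $s'=s/(1+2s\delta^2)$. The result is at most $\int_0^\infty e^{-s'a^2}ds'$. ∎

**The first moment.** Let $T_0(\theta)=\sum_{j\text{ active}}\omega_j^2/(a_j^2+3\delta^2)$. We have $\int(1-e^{-1/a^2})\,da=2\sqrt\pi$ and $\int a^{-4}e^{-1/a^2}da=\sqrt\pi/2$. The function
$$\Gamma(s)=\int\big(e^{-1/(a^2+3s^2)}-e^{-1/a^2}\big)\,da$$
therefore satisfies $\Gamma(s)\le C\min(s^2,1)$, and $\Gamma(s)\sim\frac32\sqrt\pi s^2$ as $s\to0$. By Lemma 5.2, uniformly in $r$,
$$H\int\omega\,\Gamma(\delta/\omega)\,d\mu_r\le(1+o(1))\tfrac32\sqrt\pi\,\beta H\delta^2\log(1/\delta)=d/2+o(d).$$
The restriction $|a|\le A^4$ costs at most $2HA^{-4}\int\omega^2d\mu_r=o(d)$. Lemma 5.1 thus gives
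$$\mathbb Ee^{-T_0(\theta)}\le\exp\big(-2H\mathsf G_n(r(\theta))+d/2+o(d)\big).$$

Let $\mathsf v$ be the volume of the unit ball of $\mathbb R^{d-1}$. In polar coordinates, $\int\bar r(\theta)^{-d}d\theta\le\pi dL^2\mathsf v$, where $d\theta$ is surface measure. By Markov's inequality, w.h.p.
$$\int_{\mathbb S^{d-1}}e^{\Psi(r(\theta))-T_0(\theta)}\,d\theta\le\mathsf v\varrho^de^{o(d)}. \tag{4}$$
Also w.h.p., for all $i\ne i'$,
$$\|x_i\|\le2\sqrt d,\qquad\|x_i-x_{i'}\|^2\le2d(1+1/L),\qquad|y_i|\le L-1,\qquad|y_i-y_{i'}|\ge n^{-2}/L .$$
Fix data with all these properties.

**The neighborhood of a good direction.** Let $(\tilde\theta,f)$ be as in the proposition, and put $T=\sum_{B\in\mathcal B(\tilde\theta)}\mathcal T_{B^\circ}(f)$. Since $\sup\Psi=O(H)$, we may assume $T=O(H)$.

Let $\zeta$ be a centered Gaussian vector in $\tilde\theta^\perp$ with variance $\varrho^2/(d(1+1/L))$ per coordinate. Put $\theta=(\tilde\theta+\zeta)/\|\tilde\theta+\zeta\|$. With probability $1-O(1/n)$ over $\zeta$,
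$$(1-2/L)\varrho\le\|\zeta\|\le\varrho\qquad\text{and}\qquad\|u(\theta)-u(\tilde\theta)\|_\infty\le\eta .$$
Call this event $\mathcal V$.

For $B\in\mathcal B(\tilde\theta)$, exactly one pair of points of $u(\tilde\theta)$ in $B^\circ$ is within distance $3\eta$. Let $\tilde a_B$ be its offset, which is nonzero because $f$ takes different values at the two points. On $\mathcal V$, every active pair of $u(\theta)$ is one of these pairs. By Lemma 4.3(a) with $\tilde u=u(\tilde\theta)$, its weight satisfies
$$\omega^2\le\tilde a_B^2E_B,\qquad\text{where }\sqrt{E_B}=(1+2A^{-1})\,\mathcal T_{B^\circ}(f)^{1/2}+A^{O(1)}n\ell .$$
There are at most $n$ blocks, and $n(n\ell)^2=Hn\ell$. Minkowski's inequality gives $\sum_BE_B\le T+o(d)$.

The offset of this pair at $\theta$ is $(\tilde a_B+Y_B)/\sqrt{1+\|\zeta\|^2}$, where $Y_B$ is a centered Gaussian of variance at most $2\varrho^2/\ell^2=\delta^2$. By Lemma C.1,
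$$\mathbb E_\zeta[T_0(\theta)\mathbf 1_{\mathcal V}]\le(1+\varrho^2)\sum_BE_B\le T+o(d).$$
Apply Markov's inequality at $1+L^{-2}$ times this bound. With probability at least $cL^{-2}$, the event $\mathcal V$ holds and $T_0(\theta)\le T+o(d)$.

On $\mathcal V$, Stirling's formula bounds the density of $\zeta$ by $e^{o(d)}/(\mathsf v\varrho^d)$, and the map $\zeta\mapsto\theta$ has Jacobian at least $1/2$. So $T_0\le T+o(d)$ on a set of area at least $\mathsf v\varrho^de^{-o(d)}$ within angle $\varrho\le1/n$ of $\tilde\theta$. On this set $\Psi(r(\theta))=\Psi(r(\tilde\theta))+o(d)$, by Lemma 5.2. Comparing with (4) gives $T\ge\Psi(r(\tilde\theta))-o(d)$. ∎

## D Proof of Proposition 6.4

We tilt the law of the data so that a given direction has few small gaps (D.1). We then improve that direction locally (D.2), and bound the area of similar directions near it (D.3). A second moment argument transfers the conclusion to the original law (D.4).

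Throughout, $r=r_*$, $m=\sqrt{1-r^2}$, $\mathsf I=\mathsf I_r$ and $z_i=\langle\theta^*,x_i\rangle$. Fix a unit vector $e_0\perp\theta^*$ and let
$$\mathbb S=\{m\theta^*+re:\ \|e\|=1,\ e\perp\theta^*,\ \langle e,e_0\rangle\ge1/L\}.$$
Let $V(\rho)$ be the volume of a ball of radius $\rho$ in $\mathbb R^{d-2}$. The area of $\mathbb S$ is $|\mathbb S|=V(r)e^{o(d)}$. Define
$$D=d\log(r/\varrho)-\epsilon d,\qquad\sqrt t=\frac{D}{H\mathsf G_n(r)},\qquad S=\frac Dt .$$
Then $t=1+O(L^{-1}\log L)$, and
$$|\mathbb S|=V(\varrho)e^{D+\epsilon d+o(d)},\qquad S=2H\mathsf G_n(r)-D+o(d)=\Psi(r)+d/2+\epsilon d+o(d). \tag{5}$$

### D.1 The planted measure

Fix $\theta\in\mathbb S$ and write $u=u(\theta)$. Call a point *fixed* unless it is the twin of a close pair. Let $\mathcal F_\theta$ be generated by $z$, $y$, the list of close pairs and the positions of the fixed points. The weights are $\mathcal F_\theta$-measurable. Given $\mathcal F_\theta$, the offsets of the close pairs range over the whole box $\prod_j[-A,A]$.

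With $\bar\omega=\min(\omega,A)$, define
$$q(a,\omega)=\mathsf z(\omega)^{-1}e^{-t\bar\omega^2/a^2}\mathbf 1\{|a|\ge\bar\omega/L\}\qquad\text{for }|a|\le A,$$
and $q=1$ for $|a|>A$. The constant $\mathsf z(\omega)\ge c$ makes the average of $q$ over $[-A,A]$ equal to one. Thus $q\le C$ and $\mathsf I[q-1]=0$. Put
$$W_\theta=\prod_{j\text{ active}}q(a_j,\omega_j),$$
which has Lebesgue average one on every box.

Let $\mathcal N_\theta\in\mathcal F_\theta$ be the event that:

- **(N1)** $|z_i|,|y_i|\le L$ for all $i$, and $|u_i|\le\sqrt{2\log n}$ for all fixed points.
- **(N2)** There are at most $HAL$ close pairs and at most $dA^{-3}$ stray pairs.
- **(N3)** No interval of length $\eta$ contains more than $L$ fixed points.
- **(N4)** Summing over distinct fixed points,
$$\Xi:=\sum_{i,l,l'}\frac{\gamma_\tau(u_i)^{-1}+\gamma_\tau(u_{l'})^{-1}}{(|u_i-u_l|+\eta_1)^2(|u_i-u_{l'}|+\eta_1)}\le\frac{n^3L^2}{\eta_1}.$$

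We claim that $\mathbb P(\mathcal N_\theta)\to1$. Properties (N1) and (N3) follow from union bounds. For (N4), integrate first over $u_l$ and then over the point that carries no weight. This gives $\mathbb E\,\Xi\le Cn^3L/\eta_1$, because $\int\gamma/\gamma_\tau<\infty$.

For (N2), the expected number of close pairs is at most $CHA$. A pair within distance $\eta$ can be stray for the following reasons, listed with their conditional probabilities:

- The anchor lies outside the blocks: $O(A^{-8})$.
- The anchor is near the end of a block: $O(w/|B|)=O(A^{-8})$.
- The block has another gap shorter than $g_-$: $O(n^2|B|g_-)=O(A^{-8})$.
- The block has an empty interval of length $g_+$: $A^{O(1)}e^{-cA}$.
- The labels differ by more than $L$: $O(e^{-cL^2})$.

The expected number of stray pairs is thus $O(n^2\eta A^{-8})=O(HA^{-4})$. Markov's inequality proves the claim.

Given $(z,y)$, the $u_i$ are independent with laws $\mathcal N(mz_i,r^2)$. On a box in $\mathcal N_\theta$, their joint log-density varies by at most $CnL\eta_1/r^2=o(1)$. So the measure
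$$\mathbb Q_\theta=W_\theta\mathbf 1_{\mathcal N_\theta}\cdot\mathbb P$$
has total mass $1+o(1)$. Let $X^\perp$ be the $n\times(d-2)$ matrix of the components of the $x_i$ orthogonal to $\theta$ and $\theta^*$. Under $\mathbb Q_\theta$, it remains standard Gaussian and independent of $(u,z,y)$.

For a close pair, write
$$\psi_j=\omega_j^2/a_j^2,\qquad\psi_j'=-2\psi_j/a_j,\qquad\psi_j''=6\psi_j/a_j^2 .$$
Let $\omega_0=L^{-1/2}(\log L)^{-1/4}$, so that $\delta/\omega_0\to0$ and $H\omega_0^2=o(d)$. Call the pair *safe* if
$$\omega_0\le\omega_j\le L^3\qquad\text{and}\qquad\sqrt{\omega_0\omega_j}\le|a_j|\le L^2\omega_j .$$
When $W_\theta>0$, uniformly over safe pairs,
$$\psi_j\le L^2,\qquad\delta/|a_j|=o(1),\qquad\delta^2\psi_j''=3\delta^2|\psi_j'/a_j|=o(1). \tag{6}$$

Call $\theta$ *typical* if $W_\theta>0$, the event $\mathcal N_\theta$ holds, and:

- **(T1)** $\log W_\theta\le D+o(d)$.
- **(T2)** Both $\sum_{\text{close}}\psi_j$ and $\sum_{\text{safe}}\psi_j$ equal $S+o(d)$.
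- **(T3)** Both $\delta^2\sum_{\text{safe}}\psi_j'^2$ and $\delta^2\sum_{\text{safe}}\psi_j''$ equal $d+o(d)$.
- **(T4)** There are at most $CHL^2$ safe pairs, and $\sum_{\text{close}}e^{-|a_j|/(4\delta)}=o(d)$.
- **(T5)** $\sum_{i\in I}\langle x_i,e\rangle^2\le C(d+|I|L^4)$ for all $I\subset[n]$ and all unit vectors $e$.

Here $o(d)$ is one fixed sequence, supplied by the next lemma.

**Lemma D.1.** $\mathbb Q_\theta(\theta\text{ is typical})\to1$.

*Proof.* Suppose $|F|\le A^{O(1)}$ wherever $q>0$. Apply Lemma 5.1 to $qe^{\pm F/\sqrt d}$. The quadratic term in the exponent is at most $\mathsf I[qF^2]/d\le A^{O(1)}$, so Chernoff's bound gives
$$\mathbb Q_\theta\Big(\Big|\sum_jF_j-\mathsf I[qF]\Big|>d^{2/3}\Big)\to0 .$$
All the sums in (T1)–(T4) have this form. It remains to compute the integrals.

Up to errors $O(\omega^2/A+\omega/n)$,
$$-2A\log\mathsf z(\omega)=2\sqrt{\pi t}\,\omega,\qquad\int_{-A}^Aq\,\frac{\omega^2}{a^2}\,da=\sqrt{\pi/t}\,\omega,\qquad\int_{-A}^Aq\log q\,da=\sqrt{\pi t}\,\omega .$$
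Together with Lemma 5.2(3), these give (T1) and the first half of (T2).

The contribution of unsafe pairs to the integral of $\psi$ has four parts:

- Weights below $\omega_0$ contribute $O(H\omega_0^2)$.
- Weights above $L^3$ contribute $O(HL^{-3}\int\omega^2d\mu_r)=O(HL^{-2})$.
- Among the remaining weights, offsets above $L^2\omega$ contribute $O(HL^{-2})$.
- Offsets below $\sqrt{\omega_0\omega}$ contribute at most $CH\int\omega e^{-\omega/(2\omega_0)}d\mu_r=O(H\omega_0^2)$.

Each part is $o(d)$, which completes (T2).

For (T3), we use
$$\int4a^{-6}e^{-1/a^2}da=\int6a^{-4}e^{-1/a^2}da=3\sqrt\pi .$$
In both sums, the integral over safe offsets is therefore $O(1/\omega)$, and it is $(3\sqrt\pi+o(1))/\omega$ when $\omega/\omega_0\to\infty$. By Lemma 5.2(4), both totals are $(1+o(1))3\sqrt\pi\beta H\log(1/\omega_0)=(1+o(1))d/\delta^2$.

For (T4), the integral that counts safe pairs is at most $CHL^2\int\omega\,d\mu_r$. The density bound on $\mu_r$ gives $\int q(a,\omega)\,d\mu_r\le C|a|$. So the second integral is $O(H\delta^2)=o(d)$.

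For (T5), the components of each $x_i$ in the span of $\theta$ and $\theta^*$ are $O(L^2)$, by (N1). The Gaussian operator norm bound and a union bound give $\|X_I^\perp\|\le\sqrt d+C\sqrt{|I|L}$ for all $I$, w.h.p. ∎

### D.2 Improving the planted direction

**Lemma D.2.** With $\mathbb Q_\theta$-measure tending to one,
$$\frac{\alpha_n\ell^2}n\min\mathcal E\le S-d/2+2\epsilon d+o(d).$$

We use Gordon's inequality in the following form [Gor88, TOH15]. Let $X^\perp$, $Z\in\mathbb R^n$ and $Z'\in\mathbb R^{d-2}$ have independent standard Gaussian entries. For compact sets $S_1,S_2$ and a continuous function $h$,
$$\mathbb P\Big(\min_{p\in S_1}\max_{v\in S_2}\,[p^\top X^\perp v+h(p)]<0\Big)\le2\,\mathbb P\Big(\min_{p\in S_1}\max_{v\in S_2}\,[\|v\|\langle Z,p\rangle+\|p\|\langle Z',v\rangle+h(p)]\le0\Big).$$
Take spheres of radii $1$ and $\varrho$, and let $h$ be the support function of a nonempty compact convex set $\mathcal K$. Separation by a hyperplane gives
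$$\mathbb P\big(X^\perp v\notin\mathcal K\text{ for all }\|v\|\le\varrho\big)\le2\,\mathbb P\big(\operatorname{dist}(\varrho Z,\mathcal K)\ge\varrho\|Z'\|\big). \tag{7}$$

*Proof of Lemma D.2.* Condition on $(u,z,y)$ satisfying $W_\theta>0$, (N1)–(N4) and (T2)–(T4).

**Step 1: separating stray pairs.** Sort the fixed points. Set $\bar u_{(1)}=u_{(1)}$ and $\bar u_{(k)}=\max(u_{(k)},\bar u_{(k-1)}+\eta_1)$. For the remaining points set $\bar u=u$.

If point $k$ moves, then $\bar u_{(k)}=u_{(l)}+(k-l)\eta_1>u_{(k)}$ for some $l<k$. By (N3), $k-l\le2L$. The point therefore moves by at most $2L\eta_1$ and lies within $2L\eta_1$ of a stray pair. In particular, anchors of close pairs do not move. By (N2) and (N3),
$$\|\bar u-u\|^2\le CL\cdot dA^{-3}\cdot L^2\eta_1^2=o(\varrho^2d).$$
A gap $g$ between consecutive fixed points becomes at least $\max(\eta_1,g-2L\eta_1)\ge(g+\eta_1)/(3L)$.

**Step 2: choosing the direction.** For $\Delta\in\mathbb R^n$, let $a_j(\Delta)=a_j+(\Delta_{i'}-\Delta_i)/\ell$. Let $\mathcal K$ be the set of $\Delta$ such that
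$$\|u+\Delta-\bar u\|_\infty\le\frac{\eta_1}{10},\qquad a_j(\Delta)\,a_j>0\text{ for all close }j,\qquad\sum_{\text{close}}\frac{\omega_j^2}{a_j(\Delta)^2}\le S-\frac d2+2\epsilon d .$$
This set is compact and convex. We construct a point of $\mathcal K$ near $\varrho Z$.

The displacement $\varrho Z+\bar u-u$ changes $a_j$ by $\delta b_j$, where the $b_j=(Z_{i'}-Z_i)/\sqrt2$ are independent standard Gaussians. Move the two points of each close pair further, by opposite amounts, so that its offset becomes $a_j(1+s_j)$, where
$$a_js_j=\delta b_j\mathbf 1\{\delta|b_j|\le|a_j|/4\}-(1-\epsilon)\delta^2\psi_j'\mathbf 1\{j\text{ safe}\}.$$
Call the total displacement $\Delta$. By (6), $|s_j|\le1/2$. The first constraint of $\mathcal K$ holds whenever $\|Z\|_\infty\le L$.

The unsafe pairs have new energy at most $4\sum_{\text{unsafe}}\psi_j=o(d)$. For a safe pair, Taylor expansion and (6) give
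$$\mathbb E\frac{\psi_j}{(1+s_j)^2}=\psi_j-(1-\epsilon+o(1))\,\delta^2\psi_j'^2+\big(\tfrac12+o(1)\big)\delta^2\psi_j'' ,$$
and the variance is at most $C\delta^2\psi_j'^2$. By (T2), (T3) and Chebyshev's inequality, the total new energy is $S-d/2+\epsilon d+o(d)$ w.h.p. Thus $\Delta\in\mathcal K$ w.h.p.

By (T4), $\sum_j\mathbb E[b_j^2;\ \delta|b_j|>|a_j|/4]=o(d)$. Together with (T3), this shows that w.h.p.
$$\|\Delta-\varrho Z\|^2=\|\bar u-u\|^2+\frac{\ell^2}2\sum_j(a_js_j-\delta b_j)^2\le\big((1-\epsilon)^2+o(1)\big)\varrho^2d .$$
By (7), w.h.p. some $v\perp\theta,\theta^*$ with $\|v\|\le\varrho$ satisfies $X^\perp v\in\mathcal K$. Put $\tilde\theta=(\theta+v)/\|\theta+v\|$ and $\tilde u=u(\tilde\theta)$. Then $\|\tilde u-\bar u\|_\infty\le\eta_1/5$ and $\|\tilde u-u\|_\infty\le\eta$.

**Step 3: constructing an interpolant.** Interpolate the fixed points of $\tilde u$ by a $C^1$ piecewise cubic $f_0$. At each point, use the secant slope of the shorter adjacent gap. Beyond the two extreme points, bring $f_0$ to zero over intervals of length one.

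Let $\tilde g_k$ be the gaps between fixed points. The slope at the left end of gap $k$ differs from the secant slope of that gap by at most $4L/\tilde g_{k-1}$, and similarly on the right. So on gap $k$,
$$\int f_0''^2\le CL^2\,\tilde g_k^{-1}\big(\tilde g_{k-1}^{-2}+\tilde g_{k+1}^{-2}\big),$$
where terms for missing neighbors are omitted. Step 1 gives $\tilde g_k\ge(g_k+\eta_1)/(5L)$. By (N1), $1/\gamma_\tau\le n$ on the two end intervals. Using (N4),
$$\int\frac{f_0''^2}{\gamma_\tau}\le CL^5\,\Xi+\frac{CnL^2}{\eta_1^2}\le\frac{Cn^3L^7}{\eta_1},\qquad\text{so}\qquad\mathcal T_{\mathbb R}(f_0)\le\frac{CHL^7}A .$$

For each close pair take $\varphi_j$ from Lemma 4.3(b), and set
$$f=f_0+\sum_j\Big(\frac{y_{i'}-y_i}{\tilde u_{i'}-\tilde u_i}-[f_0]_j\Big)\varphi_j .$$
This function has compact support and interpolates all the data. The $\varphi_j$ have disjoint supports. The terms with the label slopes have total energy at most $(1+C/A)(S-d/2+2\epsilon d)$. Since $|[f_0]_j|\le CL/g_-$, the terms $[f_0]_j\varphi_j$ have total energy at most $A^{O(1)}Hn\ell\le H/A$.

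Minkowski's inequality gives $\mathcal T_{\mathbb R}(f)\le S-d/2+2\epsilon d+o(d)$. Lemma 4.1 concludes the proof. ∎

### D.3 Typical directions near the planted one

**Lemma D.3.** Let $\rho_0=A^3\ell$. With $\mathbb Q_\theta$-measure tending to one, the typical directions in $\mathbb S$ within distance $\rho_0$ of $\theta$ have area at most $V(\varrho)e^{\epsilon d/2}$.

*Proof.* Write $\theta=m\theta^*+re$. The directions in question have the form
$$\theta_v=m\theta^*+\sqrt{r^2-\|v\|^2}\,e+v,\qquad v\perp\theta,\theta^*,\quad\|v\|\le\rho_0,$$
and the area element is at most $2\,dv$. Unless stated otherwise, pairs, offsets and weights refer to $\theta$. Set $h=\sqrt2\|v\|/\ell$, and define $b_j$ as in Lemma 5.1 using $v/\|v\|$. Let
$$\chi(a,\omega)=\big(\min\{\omega^2/a^2,\,4L^2\}-L^{-4}\big)_+\,\mathbf 1\{\omega_0\le\omega\le L^3\}.$$
This function vanishes for $|a|>L^5$ and is $A$-Lipschitz in $a$.

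**Step 1: a necessary condition.** If $\theta$ and $\theta_v$ are typical and $\|\theta_v-\theta\|\le\rho_0$, then
$$\sum_{j\text{ active}}\chi(a_j+hb_j,\omega_j)\le S+o(d). \tag{8}$$
To see this, note that the offset of pair $j$ at $\theta_v$ is $a_j'=a_j+hb_j+O(A^7\ell)$. Replacing $a_j+hb_j$ by $a_j'$ changes the sum by $O(A^8n\ell)=o(1)$.

By (T5), at most $CdA^{-2}$ points move by more than $\eta=A\rho_0$ between the two directions. Discard the blocks that contain such a point in either direction. Also discard the pairs that are stray at $\theta_v$. This removes at most $CdA^{-2}L^2=o(d)$ from the sum.

Every remaining pair with $\chi(a_j',\omega_j)>0$ is close at $\theta_v$. By Lemma 4.3(c), its weight there is $(1+O(A^{-1}))\omega_j$. So (8) follows from (T2) at $\theta_v$.

**Step 2: large $v$.** Let $p=e^{-t\chi}$. If both directions are typical, then (8) holds at $v$ and at $0$. By (T1) and Chernoff's bound,
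$$\mathbb Q_\theta(\theta,\theta_v\text{ typical})\le e^{D+tS+o(d)}\,\mathbb E\prod_j\sqrt{p(a_j,\omega_j)\,p(a_j+hb_j,\omega_j)} .$$
We apply Lemma 5.1 together with the identity
$$1-\sqrt{pp'}=\tfrac12(1-p)+\tfrac12(1-p')+\tfrac12\big(\sqrt p-\sqrt{p'}\big)^2 .$$
Since $h\le2A^3$, removing the restriction $|a|\le A^4$ costs $o(d)$. For $\omega_0\le\omega\le L^3$ we have $\int(1-p)\,da=(2\sqrt{\pi t}+O(L^{-2}))\omega$. The first two terms of the identity therefore contribute $2D+o(d)$, which cancels $D+tS=2D$.

Restricting to $a/\omega\in[1,2]$ and $b\in[1,2]$, the third term contributes at least
$$cH\int_{L^{-1/4}}^{L^{-1/8}}\omega\min(h^2/\omega^2,1)\,d\mu_r\ge cH\min(h,L^{-1/4})^2\log L .$$
Since $h/\delta=\|v\|/\varrho$, we obtain
$$\mathbb Q_\theta(\theta,\theta_v\text{ typical})\le\exp\Big(o(d)-cd\min\big\{\|v\|^2/\varrho^2,\ \sqrt L\big\}\Big).$$
Also $V(\rho_0)/V(\varrho)=e^{O(d\log L)}$. For a large constant $M$, the integral of this bound over $M\varrho\le\|v\|\le\rho_0$ is therefore at most $e^{-d}V(\varrho)$.

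**Step 3: small $v$.** Let $\|v\|\le M\varrho$, and condition on $(u,z,y)$ as in D.2. The $b_j$ are independent standard Gaussians. For a safe pair, put $s_j=hb_j/a_j$. As $\psi_j\le L^2$,
$$\chi(a_j+hb_j,\omega_j)+L^{-4}\ge\psi_j\min\{(1+s_j)^{-2},4\}=:\psi_j+\psi_j'hb_j+R_j .$$
Here $|R_j|\le Ch^2\psi_j''b_j^2$, and (6) gives $\mathbb ER_j=(\frac12+o(1))h^2\psi_j''$. By (6) and (T3), the sub-exponential norms of the $R_j$ have maximum $o(1)$ and sum $O(d)$. Bernstein's inequality shows that
$$\sum_{\text{safe}}R_j\ge\frac{d\|v\|^2}{2\varrho^2}-\frac{\epsilon d}4$$
except with probability $e^{-M_nd}$, where $M_n\to\infty$. The exceptional $v$ thus have expected volume at most $e^{-d}V(\varrho)$.

Let $\mathbf g=\ell^{-1}\sum_{\text{safe}}\psi_j'(x_{i'}^\perp-x_i^\perp)$. By (T3), $\|\mathbf g\|^2=(1+o(1))d^2/\varrho^2$ w.h.p. If $v$ is not exceptional and both directions are typical, then (8), (T2) and (T4) imply
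$$\langle\mathbf g,v\rangle+\frac{d\|v\|^2}{2\varrho^2}\le\frac{\epsilon d}4+o(d).$$
Completing the square places $v$ in a ball of radius $\varrho\sqrt{1+\epsilon/2+o(1)}$. Its volume is at most $V(\varrho)e^{\epsilon d/4+o(d)}$. Markov's inequality controls the remaining volume from Steps 2 and 3, and the lemma follows. ∎

### D.4 The second moment

**Lemma D.4.** Let $\theta,\theta'\in\mathbb S$, and suppose $\rho=\min(\|\theta-\theta'\|,r/L)\ge\rho_0$. Then
$$\mathbb E\big[W_\theta W_{\theta'}\mathbf 1\{\theta,\theta'\text{ typical}\}\big]\le\exp(CHL^3A^2\ell/\rho).$$

*Proof.* Write $\theta=m\theta^*+re$ and $\theta'=m\theta^*+re'$. Given $\mathcal F_\theta$ and $\mathcal F_{\theta'}$, the pair $(u(\theta),u(\theta'))$ ranges over a product of two boxes. On this product, $W_\theta W_{\theta'}$ has Lebesgue average one.

The conditional density is proportional to $\exp(-\frac12\sum_i(\zeta_{i,+}^2+\zeta_{i,-}^2))$, where
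$$\zeta_{i,\pm}=\frac{\langle x_i,e\pm e'\rangle}{\|e\pm e'\|}=\frac{(u_i(\theta)-mz_i)\pm(u_i(\theta')-mz_i)}{r\|e\pm e'\|}.$$
The definition of $\mathbb S$ ensures that $r\|e\pm e'\|\ge\rho$. Over the product of boxes, $\zeta_{i,\pm}$ varies only for $i$ in the set $I$ of twins of close pairs, and by at most $4\eta_1/\rho\le1$.

The product contributes nothing unless it contains a configuration at which both directions can be typical. In that case (N2) gives $|I|\le2HAL$, and (T5) gives $\sum_{i\in I}|\zeta_{i,\pm}|\le CHAL^3$ at that configuration. The log-density therefore varies by at most $CHAL^3\eta_1/\rho$ over the product. ∎

Call $\theta$ *good* if it is typical and the conclusions of Lemmas D.2 and D.3 hold. Let
$$\mathcal X=\frac1{|\mathbb S|}\int_{\mathbb S}W_\theta\,\mathbf 1\{\theta\text{ good}\}\,d\theta .$$
Lemmas D.1–D.3 hold uniformly in $\theta$, so $\mathbb E\mathcal X\to1$. We split $\mathbb E\mathcal X^2$ according to the distance between the two directions.

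- **Distance at most $\rho_0$.** By (T1), Lemma D.3 and (5), these pairs contribute at most
$$\mathbb E\mathcal X\cdot e^{D+o(d)}V(\varrho)e^{\epsilon d/2}/|\mathbb S|=e^{-\epsilon d/2+o(d)}.$$
- **Distance between $\rho_0$ and $r/L$.** Lemma D.4 bounds the integrand by $e^{CHL^3/A}=e^{o(d)}$. These pairs form a fraction at most $e^{-d}$ of all pairs.
- **Distance at least $r/L$.** Since $H\ell=(n\ell)^2$, Lemma D.4 bounds the integrand by $1+o(1)$.

Thus $\mathbb E\mathcal X^2\le1+o(1)$, and $\mathbb P(\mathcal X>0)\ge(\mathbb E\mathcal X)^2/\mathbb E\mathcal X^2\to1$. When $\mathcal X>0$ a good direction exists, so the conclusion of Lemma D.2 holds. By (5), w.h.p.
$$\frac{\alpha_n\ell^2}n\min\mathcal E\le\Psi(r_*)+3\epsilon d+o(d).$$
This proves Proposition 6.4. ∎
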